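# Optimal or Robust Price Experimentation: The Trade-off in Learning by Lottery

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how well a seller of $n$ items can learn from lottery menus when buyers are not perfectly rational. The seller sees only purchases. The $T$ buyers may deviate in any way, provided that together they give up at most $C$ units of surplus. For unit-demand buyers and $K\ge nT+2$ competing pricing policies, we show that the minimax regret is
$$\Theta\Big(\min\big\{T,\ \sqrt{T\ln K}+(nC)^{1/3}T^{2/3}\big\}\Big)$$
with absolute constants. The upper bound comes from a new menu, the tempered price experiment, and holds for arbitrary sequences of valuations. We also show that optimality and robustness conflict. A policy with regret $R_0$ against rational buyers has regret $\Omega\big(T\min\{1,\sqrt{nC/R_0}\}\big)$ against buyers with budget $C$, even for iid valuations. A policy that does not know $C$ attains this trade-off for all $C$ at once, up to logarithmic factors. In particular, every method with $\sqrt T$ regret for a single item suffers regret at least of order $T^{3/4}$ from buyers who sacrifice one unit of surplus in total.

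## 1 INTRODUCTION

We consider a seller who learns how to price from the purchases of successive buyers. A posted price yields a censored observation of the buyer's valuation. For one item and $T$ buyers, the best regret achievable with posted prices is of order $T^{2/3}$, up to logarithms [2].

Dance and Zoeter [1] showed that lotteries remove the censoring. Their Schrödinger price experiment (SPE) superposes many price experiments in one menu. Its limit, the *hopeful mechanism* (HM), reveals valuations at vanishing cost. Recently, Dai, Lin and Slivkins [3] and Zuo [4] showed that for one item, two lotteries already give regret $\tilde O(\sqrt T)$. Menus also help against a strategic buyer [5], and regret bounds for multi-item lottery menus appear in [6].

These results assume that buyers optimize exactly. Dance and Zoeter observed that buyers can mislead HM at almost no cost to themselves. They posed a robust learning problem in which each buyer may give up a little surplus, and offered a heuristic for it. Their work leaves two questions open. How much of the benefit of lotteries survives in this model? And can one policy be both optimal and robust?

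Approximate best responses have since been studied for posted prices and Stackelberg games [7]. Work on corruption-robust pricing bounds the *number* of irrational buyers [8, 9]. Neither approach answers these questions, because under a lottery menu every buyer may deviate while the total surplus lost stays small.

### Contributions

In Section 2 we introduce the *tempered price experiment* (TPE), which prices lotteries by a log-Laplace transform. From one approximately rational purchase it produces an optimistic revenue estimate for every competing menu. The weighted average of these estimates barely exceeds the price actually paid.

In Section 3 we use TPE to obtain regret $O(\sqrt{T\ln K}+(nC)^{1/3}T^{2/3})$ against any $K$ policies, where $C$ is the total surplus that buyers give up. Section 3.1 treats the case where $C$ is unknown.

In Section 4 we prove a lower bound for all policies and all menus. Let $R_0$ and $R_C$ be a policy's regrets against rational buyers and against buyers with budget $C$. Unless $R_C$ is linear in $T$,
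$$R_0\,R_C^2=\Omega(nCT^2).$$

In Section 5 we combine these bounds. This gives the minimax regret up to absolute constants, and the trade-off between optimality and robustness up to logarithms.

## 2 TEMPERED PRICE EXPERIMENT (TPE)

The feasible lotteries form a compact convex set $Z\subset\mathbb R^n$ that contains $0$ and has nonempty interior. A *valuation* is a vector $v$ with $0\le v\cdot z\le1$ for all $z\in Z$. The *unit-demand* setting of [1] is $Z=\{z\ge0:\sum_iz_i\le1\}$ with $v\in[0,1]^n$. Additive buyers correspond to $Z=[0,1]^n$.

A *menu* is a compact set $M\subset Z\times[0,1]$ of lottery–price pairs that contains $(0,0)$. Its *surplus function* is
$$u_M(w):=\max_{(z,p)\in M}(w\cdot z-p),\qquad w\in\mathbb R^n.$$
Let $r_M(w)$ be the highest price among the maximizers. A *rational* buyer with valuation $v$ picks a maximizer with price $r_M(v)$. A buyer who picks $(z,p)$ has *loss* $u_M(v)-(v\cdot z-p)\ge0$.

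We start with the standard discounting argument, usually attributed to Nisan [10, 11].

**Lemma 1** *Multiply the prices in $M$ by $1-s$, where $0<s<1$. A buyer with valuation $v$ who chooses from the resulting menu with loss at most $\ell$ pays at least $r_M(v)-s-\ell/s$.*

**Proof.** Let $(z,r)$ be the rational choice from $M$, and let $(z',(1-s)p')$ be the actual choice. Then $v\cdot z-r\ge v\cdot z'-p'$ and $v\cdot z'-(1-s)p'\ge v\cdot z-(1-s)r-\ell$. Adding gives $p'\ge r-\ell/s$. The payment is at least $p'-s$. □

**The Menu.** Take menus $M_1,\dots,M_K$, a probability vector $\pi$, and a parameter $s\in(0,1)$. Set $\tau:=s^2/n$ and
$$a_k(w):=\max_{(z,p)\in M_k}\big(w\cdot z-(1-s)p\big),\qquad a_0(w):=\max_{z\in Z}w\cdot z,$$
$$A:=s\,a_0+(1-s)\sum_{k=1}^K\pi_ka_k .$$
Thus $A$ is the surplus function of an SPE that superposes the discounted menus with a free choice of lottery. The price function associated with $A$ is $A^*(z):=\sup_w(w\cdot z-A(w))$. We replace this supremum by a soft maximum at temperature $\tau$:
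$$F(z):=\tau\ln\int_{\mathbb R^n}e^{(w\cdot z-A(w))/\tau}\,dw,\qquad P(z):=F(z)-\min F .$$
The TPE is the menu $\{(z,P(z)):P(z)\le1\}\cup\{(0,0)\}$. Functions of this form are used as cost functions in prediction markets [12, 13] and to build the entropic barrier [14].

To see that this is a menu, note that $sa_0\le A\le a_0$. If $z\notin Z$, the integrand is at least $1$ on an open cone, so $F(z)=\infty$. If $z/s$ is interior to $Z$, then $F(z)<\infty$. The function $F$ is convex, and it is lower semicontinuous by Fatou's lemma. An integrable log-concave function decays exponentially, so $\{F<\infty\}$ is open and $F$ is continuous there. Hence $F$ has a minimizer $z_0\in Z$ and the TPE is compact.

If the buyer picks $(0,0)$, we record the choice as $(z_0,0)$. This leaves the payment unchanged and cannot increase the loss, since $v\cdot z_0\ge0$.

**Lemma 2** *For every $z\in Z$, we have $P(z)\ge A^*(z)-2s$.*

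**Proof.** We use two facts from convex geometry. First, $Z$ has an interior point $y$, its Santaló point, for which the polar body $B:=(Z-y)^\circ$ has centroid $0$ [15]. Second, every convex body with centroid $0$ satisfies $\mathrm{vol}(B\cap-B)\ge2^{-n}\mathrm{vol}(B)$ [16].

The gauge of $B$ is $\psi(x):=a_0(x)-x\cdot y$. As for any gauge, $\int e^{-\psi/\lambda}=n!\,\lambda^n\,\mathrm{vol}(B)$ for $\lambda>0$. Since $w\cdot sy-A(w)\le-s\psi(w)$,
$$\min F\le F(sy)\le\tau\ln\big(n!\,(\tau/s)^n\,\mathrm{vol}(B)\big).$$
Now let $\phi(w):=w\cdot z-A(w)$. We have $A(w+x)\le A(w)+a_0(x)$ and $-x\cdot z\le a_0(-x)$. Therefore
$$\phi(w+x)\ge\phi(w)-\psi(x)-\psi(-x)\ge\phi(w)-2\max\{\psi(x),\psi(-x)\}.$$
The last maximum is the gauge of $B\cap-B$. Integrating $e^{\phi(w+x)/\tau}$ over $x$ and taking the supremum over $w$ gives
$$F(z)\ge A^*(z)+\tau\ln\big(n!\,(\tau/4)^n\,\mathrm{vol}(B)\big).$$
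So $P(z)\ge A^*(z)-s^2\ln(4/s)$. Finally, $s\ln(4/s)\le4/e<2$. □

A recorded choice $z$ defines a log-concave probability density
$$\nu_z(w):=e^{(w\cdot z-A(w)-F(z))/\tau}.$$
The next lemma shows that the true valuation lies deep inside $\nu_z$, with a constant that does not depend on $n$. Its proof compares half-space depth with the Cramér transform, a comparison studied for log-concave measures in [17].

**Lemma 3** *If a buyer with valuation $v$ picks $z$ from the TPE with loss at most $\tau/2$, then every closed half-space containing $v$ has $\nu_z$-probability at least $1/11$.*

**Proof.** For every $z'\in\mathbb R^n$,
$$v\cdot z'-P(z')\le v\cdot z-P(z)+\tau/2 .$$
If $P(z')\le1$, this is the loss bound. Otherwise the left side is negative and the right side is nonnegative. Taking $z'=z+\tau\xi$ gives
$$\mathbb E_{w\sim\nu_z}e^{\xi\cdot(w-v)}\ge e^{-1/2}\qquad\text{for all }\xi\in\mathbb R^n. \tag{1}$$

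Fix $\xi\ne0$, and let $X:=\xi\cdot(w-v)$ and $\beta:=\mathbb P(X\ge0)$. The function $x\mapsto\mathbb P(X\ge x)$ is positive and strictly decreasing. It is log-concave, because marginals of log-concave functions are log-concave [18]. So there is a $\lambda>0$ with $\mathbb P(X\ge x)\le\beta e^{-\lambda x}$ for all real $x$. Hence
$$\mathbb E\,e^{\lambda X/2}\le\int_0^\infty\min\{1,\beta/y^2\}\,dy=2\sqrt\beta .$$
Applying (1) to $\lambda\xi/2$ gives $\beta\ge1/(4e)>1/11$. □

**The Scores.** After recording $z$, the seller computes the mean $m$ of $\nu_z$. With $\sigma:=s/11$, define
$$G(a):=\frac1\sigma\Big[\mathbb E_{w\sim\nu_z}a(w)-(1+\sigma)\,a\Big(\frac m{1+\sigma}\Big)\Big],\qquad g_k:=\min\{1,G(a_k)\}.$$
The score $g_k$ stands in for the unobserved revenue of $M_k$. Because $G$ is linear in $a$, the average score can be bounded through the single function $A$.

**Lemma 4** *The scores have the following properties.*

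1. *Whatever the buyer picks, $0\le g_k\le1$ for all $k$, and $\sum_k\pi_kg_k\le P(z)+14s$.*
2. *Suppose that the buyer has valuation $v$ and loss at most $\tau/2$. If the option $(z',p')\in M_k$ has loss $\ell'$ for $v$ in $M_k$, then $g_k\ge p'-s-\ell'/s$.*

**Proof.** Let $(y,q)\in M_k$ attain the maximum in $a_k(m/(1+\sigma))$. The function $f(w):=a_k(w)-w\cdot y+(1-s)q$ is convex and nonnegative. Substitution gives
$$G(a_k)=(1-s)q+\mathbb E_{\nu_z}f/\sigma\ \ge0 .$$
The same argument for the menu $Z\times\{0\}$ gives $G(a_0)\ge0$.

For part 2, note that
$$f(v)\ge(v\cdot z'-p')-(v\cdot y-q)+s(p'-q)\ge s(p'-q)-\ell'.$$
By convexity, $f\ge f(v)$ on some closed half-space containing $v$. Lemma 3 then gives $\mathbb E_{\nu_z}f\ge f(v)/11$. Thus
$$G(a_k)\ge(1-s)q+f(v)/s\ge p'-s-\ell'/s .$$
The right side is at most $1$, so it also bounds $g_k$ from below.

For part 1 we use the usual annealing estimate (compare [19]). Let $w^*$ maximize $\phi(w)=w\cdot z-A(w)$, and set $\chi(x):=(A^*(z)-\phi(w^*+x))/\tau$. This function is convex and nonnegative, with $\chi(0)=0$. For $\lambda\ge1$ we therefore have $\lambda\chi(x/\lambda)\le\chi(x)$, and so $\int e^{-\lambda\chi}\ge\lambda^{-n}\int e^{-\chi}$. Taking right derivatives at $\lambda=1$ gives $\int\chi e^{-\chi}\le n\int e^{-\chi}$. Equivalently,
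$$\mathbb E_{\nu_z}A\le m\cdot z-A^*(z)+n\tau .$$
The definition of $A^*$ gives $(1+\sigma)A(m/(1+\sigma))\ge m\cdot z-(1+\sigma)A^*(z)$. Hence
$$G(A)\le A^*(z)+n\tau/\sigma=A^*(z)+11s .$$
By linearity, $(1-s)\sum_k\pi_kg_k\le G(A)$, so $\sum_k\pi_kg_k\le G(A)+s$. Lemma 2 completes the proof. □

## 3 OPTIMAL ROBUST LEARNING

**Model Definition.** At each time $t=1,\dots,T$, each of $K\ge2$ *experts* recommends a menu $M_{t,k}$. An expert may be a fixed mechanism, or any pricing policy that uses side information. The seller then posts a menu $M_t$ of her choice. A buyer with valuation $v_t$ picks $(z_t,p_t)\in M_t$ with loss $\ell_t$. The seller observes the choice, but neither $v_t$ nor $\ell_t$. Her *regret* is
$$R:=\max_k\sum_{t=1}^Tr_{M_{t,k}}(v_t)-\sum_{t=1}^Tp_t .$$
So the experts are credited with the revenue they would earn from rational buyers.

The buyers have *budget* $C$ if $\sum_t\ell_t\le C$ always holds. This is the loss-of-surplus model of [1, Section 4], with a bound on the sum of the loss parameters in place of a distribution for them. Deviations may be mistakes or coordinated lies. Valuations and recommendations may be chosen adversarially.

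A seller who knew the best expert could post its menus with a discount. By Lemma 1 she would lose at most $sT+C/s$, which is $2\sqrt{CT}$ for the best $s$. Any regret beyond this is a cost of learning.

**Tempered Mechanism (TM).** The seller selects $s\in(0,1)$ and sets $\eta:=\sqrt{8\ln K/T}$. At each time $t$ she does the following.

1. She sets $\pi_{t,k}\propto\exp\big(\eta\sum_{t'<t}g_{t',k}\big)$.
2. She posts the TPE for the menus $M_{t,k}$, the weights $\pi_t$ and the parameter $s$.
3. She computes the scores $g_{t,k}$ from the buyer's choice.

Call time $t$ *bad* if $\ell_t>s^2/(2n)$.

**Theorem 1** *For every sequence of recommendations, valuations and choices with $N$ bad times, TM satisfies*
$$R\le\sqrt{\tfrac12T\ln K}+15sT+N .$$
*If the buyers have budget $C$ with $0<nC<T$, then $s=(nC/T)^{1/3}$ gives*
$$R\le\sqrt{\tfrac12T\ln K}+17\,(nC)^{1/3}T^{2/3}.$$

**Proof.** We prove a stronger inequality for later use. Fix $T'\le T$, an expert $k$, and options $(z'_t,p'_t)\in M_{t,k}$ with losses $\ell'_t$ for $v_t$. For any gains in $[0,1]$, exponential weights satisfy [20, Theorem 2.2]
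$$\sum_{t\le T'}(g_{t,k}-\pi_t\cdot g_t)\le\frac{\ln K}\eta+\frac{\eta T'}8\le\sqrt{\tfrac12T\ln K}.$$
By Lemma 4, $\pi_t\cdot g_t\le p_t+14s$ at all times, and $p'_t\le g_{t,k}+s+\ell'_t/s$ at times that are not bad. At bad times, $p'_t\le g_{t,k}+1$. If $N'$ of the first $T'$ times are bad, then
$$\sum_{t\le T'}(p'_t-p_t)\le\sqrt{\tfrac12T\ln K}+15sT'+N'+\frac1s\sum_{t\le T'}\ell'_t. \tag{2}$$
The first claim follows by taking $T'=T$ and rational choices $(z'_t,p'_t)$. The second follows from $N\le2nC/s^2$. □

### 3.1 Unknown Budgets

A seller will rarely know $C$. She can instead superpose copies of TM at several temperatures, giving smaller weights to the more tolerant copies. This adapts the layering idea of Lykouris, Mirrokni and Paes Leme [21] for corrupted bandits, with superposition in place of subsampling.

**Ladder Mechanism.** Fix $\delta\in(0,1)$ with $\delta^2T\ge\ln(K+T)$. Let $s_i:=2^i\delta$ for $i=0,\dots,L$, where $L$ is the largest index with $s_L<1$. *Level $i$* is a copy of TM with parameter $s_i$. Its experts are the $K$ given ones together with the current menus of levels $i+1,\dots,L$.

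Time is divided into epochs. Each epoch has a lowest active level $j$, initially $0$, and starts with fresh copies of levels $j,\dots,L$. The weights are $\lambda_i:=2^{-i-1}$ for $i>j$ and $\lambda_j:=1-\sum_{i>j}\lambda_i$. At each time the seller does the following.

1. She computes the menus $M^L,\dots,M^j$ of the active levels, in this order, and posts the Minkowski combination $\sum_i\lambda_iM^i$.
2. She writes the buyer's choice in any way as $\sum_i\lambda_i(z^i,p^i)$ with $(z^i,p^i)\in M^i$. She passes $(z^i,p^i)$ to level $i$ as its buyer's choice.
3. Let $Y_i$ be the sum of the prices $p^i$ so far in the epoch. If $Y_{i'}-Y_i>22s_iT$ for some active levels $i<i'$, she ends the epoch and sets $j:=i+1$.

**Theorem 2** *For every $C\ge0$ and all buyers with budget $C$, the ladder mechanism satisfies*
$$R\le\big(66+10\log_2(1/\delta)\big)\,\delta T+132\sqrt{nCT/\delta}.$$

**Proof.** Let $\rho:=\sqrt{nC/(\delta T)}$. If $\rho>s_L$, then $\rho>1/2$ and the claim follows from $R\le T$. Otherwise let $b$ be the smallest index with $s_b\ge\rho$, so that $s_b\le\delta+2\rho$.

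The condition on $\delta$ gives $\delta T\ge1$ and $L\le T$. It also ensures that the square-root term in (2) is at most $\delta T$ for every level.

*Losses at each level.* The surplus function of the posted menu is $\sum_i\lambda_iu_{M^i}$. Hence $\ell_t=\sum_i\lambda_i\ell^i_t$, where $\ell^i_t\ge0$ is the loss at level $i$. Since $\lambda_i\ge\delta/(2s_i)$,
$$\sum_t\ell^i_t\le2s_iC/\delta\le2\rho^2T. \tag{3}$$
For $i\ge b$, the number of bad times at level $i$ over the whole horizon is therefore at most $4nC/(\delta s_i)=4\rho^2T/s_i\le4s_iT$.

*Levels $i\ge b$ stay active.* Apply (2) to level $i\ge b$ within an epoch, taking level $i'>i$ as the expert and $(z^{i'},p^{i'})$ as the options. By (3),
$$Y_{i'}-Y_i\le\delta T+15s_iT+4s_iT+2\rho^2T/s_i\le22s_iT .$$
So Step 3 is triggered only with $i<b$. Thus $j\le b$ always, and there are at most $b+1$ epochs.

*Regret in one epoch.* Fix an expert $k$ and an epoch $e$ of length $T_e$. Let $D_i$ be the expert's revenue in the epoch minus the final value of $Y_i$. Let $N_{i,e}$ count the bad times of level $i$ in the epoch. For $i\ge b$, (2) gives
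$$D_i\le U_{i,e}:=\delta T+15s_iT_e+N_{i,e}.$$
For $j\le i<b$, Step 3 was not triggered before the last time of the epoch. Hence $Y_b-Y_i\le22s_iT+1\le23s_iT$, and $D_i\le U_{b,e}+23s_iT$. The regret to expert $k$ in the epoch is
$$\sum_i\lambda_iD_i\le U_{b,e}+\sum_{i>b}2^{-i-1}U_{i,e}+23T\sum_{j\le i<b}\lambda_is_i .$$

*Summing over epochs.* For $i\ge b$ we have $\sum_eU_{i,e}\le(b+1)\delta T+19s_iT\le20s_iT$. Each value of $j$ occurs in at most one epoch, and
$$\sum_{j<b}\big(s_j+(b-j-1)\delta/2\big)\le s_b+b(b-1)\delta/4\le2s_b .$$
Therefore $R\le20s_bT+10L\delta T+46s_bT$. The claim follows from $s_b\le\delta+2\rho$ and $L\le\log_2(1/\delta)$. □

## 4 LIMITS OF ROBUST LEARNING

**Formulation.** In this section buyers are unit-demand, valuations are iid, and the experts form a fixed family $\mathcal H$ of menus. An *item pricing* is a menu that offers single items with certainty. We measure a possibly randomized policy by
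$$\sup_{M\in\mathcal H}\mathbb E\sum_t\big(r_M(v_t)-p_t\big),$$
which is at most its expected regret. Let $R_0$ be the supremum of this quantity over valuation distributions, with rational buyers. For $C>0$, let $R_C\ge R_0$ be its supremum over valuation distributions and behaviors with budget $C$.

**Theorem 3** *For all $n,T\ge1$ there is a set of at most $nT+2$ item pricings with the following property. If $\mathcal H$ contains this set, then for every policy and every $C>0$,*
$$R_C\ge2^{-19}\,T\min\Big\{1,\sqrt{nC/R_0}\Big\}.$$

As in [2], we hide a small bump in a flat revenue curve. Here the buyers conceal the bump themselves, by imitating a reference population. The seller can make imitation expensive only by allocating items to buyers with low values, and doing so costs her revenue on the reference population.

We use Myerson's revenue formula [22]. Fix a menu $M$ and a direction $d\in[0,1]^n$. The function $x\mapsto u_M(xd)$ is convex and vanishes at $0$. Let $y(x)\in[0,1]$ be its right derivative. For $x>0$, the rational buyer $xd$ picks a lottery $z$ with $d\cdot z=y(x)$ and pays $xy(x)-u_M(xd)=\int_{(0,x]}q\,dy(q)$. So for a random $x\in(0,1]$,
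$$\mathbb E\,r_M(xd)=\int_{(0,1]}q\,\mathbb P(x\ge q)\,dy(q). \tag{4}$$

**Reference Population.** Let $h\le1/32$ be a power of two, and set $\gamma:=h/20$. Draw $x\in[1/4,1]$ with
$$\mathbb P(x\ge q)=\max\{1/(4q),\ 1/4+\gamma\},\qquad q\in[1/4,1].$$
Let $w:=xd$, where $d_1=1$ and $d_2,\dots,d_n$ are uniform on $[1/4,1/2]$, independently of each other and of $x$. Selling item 1 at price $1$ earns $1/4+\gamma$.

For a menu $M$, let $z(w)$ be the rational choice, with remaining ties broken lexicographically. Define the shortfall $\Delta(M):=1/4+\gamma-\mathbb E\,r_M(w)$.

**Lemma 5** *Every menu satisfies $\mathbb E\big[\|z(w)\|_1\mathbf 1\{x\le3/4\}\big]\le80\,\Delta(M)/h$. In particular, $\Delta(M)\ge0$.*

**Proof.** The integrand in (4) is at most $1/4$ for $q\le3/4$, and at most $1/4+\gamma$ otherwise. Given $d$, the revenue is therefore at most $1/4+\gamma-\gamma\,y(3/4)$. Hence $\mathbb E\,y(3/4)\le\Delta(M)/\gamma$. For $x\le3/4$ we have $\|z(w)\|_1\le4\,d\cdot z(w)\le4y(3/4)$. □

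**Hidden Populations.** Define an index set $I$, a base price $q_0$ and an event $E$ as follows.

- If $n=1$, let $I:=\{1\}$ and $q_0:=1/2$, and let $E$ be the sure event.
- If $n\ge2$, let $I:=\{2,\dots,n\}$, $q_0:=1/8$ and $E:=\{5/12\le x\le1/2\}$. Then $\mathbb P(E)=1/10$.

Let $J:=1/(32h)$ and $q_j:=q_0+jh$. For $\theta=(i,j)\in I\times\{1,\dots,J\}$, set
$$S_\theta:=E\cap\{q_{j-1}\le w_i<q_j\}.$$
The valuation $v^\theta$ equals $w$, except that on $S_\theta$ its $i$th coordinate is raised to $q_j$. The item pricing $M_\theta$ offers item $i$ at price $q_j$. If $n\ge2$, it also offers item 1 at price $5/8$.

We record two properties of the law of $w_i$ given the other coordinates $w_{-i}$, on the event $E$. For $n\ge2$ this law is uniform on $[x/4,x/2]\supset[q_0,q_J]$. Its density lies in $[8,9.6]$, and it puts mass at least $1/2$ above $q_J=5/32$. For $n=1$ the density on $[q_0,q_J]$ lies in $[0.8,1]$, and $\mathbb P(q_J\le x\le3/4)=7/51$. In both cases,
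$$0.8h\le\mathbb P(S_\theta)\le h, \tag{5}$$
and the conditional density of $w_i$ on $[q_0,q_J]$ is at most
$$20\,\mathbb P(w_i\ge q_J,\ x\le3/4\mid w_{-i}). \tag{6}$$

A buyer with valuation $v^\theta$ *imitates* if he makes the rational choice of $w$. Let $\Lambda_\theta(M)$ be his expected loss from doing so.

**Lemma 6** *For every $\theta$ and every menu $M$:*

1. *$\mathbb E\,r_{M_\theta}(v^\theta)\ge1/4+2\gamma$.*
2. *$\mathbb E\,r_M(v^\theta)\le1/4+\gamma+2h$.*
3. *The average of $\Lambda_\theta(M)$ over all $\theta$ is at most $2^{17}h^2\Delta(M)/n$.*

**Proof.** For part 1, the menu $M_\theta$ has $y(1/4)=0$ and $y(1)=1$ in every direction $d$ of the reference population. This is clear for $n=1$. For $n\ge2$ it follows from $d_i/4<q_j$ and $1-5/8>d_i-q_j$. The integrand in (4) is at least $1/4$ on $[1/4,1]$, so $\mathbb E\,r_{M_\theta}(w)\ge1/4$. On $S_\theta$, the buyer $w$ pays nothing while $v^\theta$ pays $q_j\ge1/8$. By (5), this adds at least $h/10=2\gamma$.

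For the other parts, optimality of the choice of $w$ shows that the loss from imitating is at most
$$(v^\theta-w)\cdot\big(z(v^\theta)-z(w)\big)\le h\,\mathbf 1_{S_\theta}. \tag{7}$$

For part 2, let $M'$ be $M$ with prices multiplied by $1-h$. Lemma 1 and (7), applied to $M'$, give $r_{M'}(w)\ge r_M(v^\theta)-h-\mathbf 1_{S_\theta}$. Take expectations, and use (5) and $\Delta(M')\ge0$.

For part 3, fix $i\in I$ and a value of $w_{-i}$ consistent with $E$. Let $\zeta(q)$ be the value of $z_i(w)$ when $w_i=q$. This function is nondecreasing, as one sees by adding the optimality inequalities at two values of $q$. On $S_{(i,j)}$, the left side of (7) is at most $h(\zeta(q_j)-\zeta(q_{j-1}))$. Summing over $j$ and using (6), the conditional expected losses total at most
$$20h^2\,\zeta(q_J)\,\mathbb P(w_i\ge q_J,\ x\le3/4\mid w_{-i})\le20h^2\,\mathbb E\big[z_i(w)\mathbf 1\{x\le3/4\}\mid w_{-i}\big].$$
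Outside $E$ there is no loss. Taking expectations, summing over $i$ and applying Lemma 5 gives $\sum_\theta\Lambda_\theta(M)\le1600\,h\,\Delta(M)$. There are at least $n/(64h)$ values of $\theta$, and $64\cdot1600<2^{17}$. □

**Proof of Theorem 3.** The required set consists of item 1 alone at price $1/2$, item 1 alone at price $1$, and the menus $M_\theta$ for all powers of two $h\in[1/T,1/32]$. The price grids are nested, so there are at most $nT+2$ menus.

We first check that $R_0\ge1/4$. Let $e_1$ be the first unit vector, and consider the constant valuations $e_1/2$ and $e_1$. In each case an expert extracts the full value, so no time contributes negatively to regret. By (4), the first posted menu satisfies $r_{M_1}(e_1/2)+r_{M_1}(e_1)\le1$. The two regrets therefore sum to at least $1/2$.

Let $\mu:=\min\{1,\sqrt{nC/R_0}\}$, and choose the power of two $h$ with $2^{-13}\mu<h\le2^{-12}\mu$. If $hT<1$, the claim follows from $R_C\ge1/4$. So assume $hT\ge1$.

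Run the policy on rational buyers $w_1,\dots,w_T$ from the reference population. Comparing with item 1 at price $1$ gives $\mathbb E\sum_t\Delta(M_t)\le R_0$. By Lemma 6, some $\theta$ satisfies
$$\mathbb E\sum_t\Lambda_\theta(M_t)\le2^{17}h^2R_0/n\le C/128$$
along this run.

Now let the buyers have the iid valuations $v^\theta_t$. They imitate until the first time $t^*$ at which imitating would take their total loss above $C$. From $t^*$ on they act rationally. These buyers have budget $C$. The menus posted up to and including time $t^*$ are those of the reference run. So Markov's inequality gives $\mathbb P(t^*\le T)\le1/128$.

The payments satisfy
$$p_t\le r_{M_t}(w_t)\mathbf 1\{t^*\ge t\}+r_{M_t}(v_t^\theta)\mathbf 1\{t^*<t\}+\mathbf 1\{t^*=t\}.$$
The menu $M_t$ and the event $\{t^*<t\}$ are determined before $w_t$ is drawn. Lemmas 5 and 6 then give
$$\mathbb E\sum_tp_t\le(1/4+\gamma)T+(2hT+1)/128 .$$
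The expert $M_\theta$ earns at least $(1/4+2\gamma)T$ in expectation. Hence
$$R_C\ge hT/20-3hT/128\ge hT/64\ge2^{-19}\mu T.\qquad\square$$

## 5 CONSEQUENCES

**Minimax Regret.** The upper and lower bounds match in all four parameters.

**Theorem 4** *For unit-demand buyers with budget $C\ge0$ and $K\ge nT+2$ experts, the minimax expected regret is within absolute constant factors of*
$$\min\big\{T,\ \sqrt{T\ln K}+(nC)^{1/3}T^{2/3}\big\}.$$

**Proof.** The upper bound follows from Theorem 1 and $R\le T$. For $C=0$, take $s=1/(2T)$.

For the lower bound, Theorem 3 and $R_0\le R_C$ give $R_C\ge2^{-19}T$ or $R_C^3\ge2^{-38}nCT^2$. This accounts for the term involving $C$.

The other term is the standard experts bound [20]. Let rational buyers have valuation $e_1/2$ or $e_1$, independently and with equal probability. By (4), the seller earns at most $T/2$ in expectation. Split time into $m:=\min\{T,\lfloor\log_2K\rfloor\}$ nearly equal blocks. Take one expert for each assignment of the prices $1/2$ and $1$ to blocks. On each block, the best expert exceeds $1/2$ per buyer by the positive part of a symmetric random walk with steps $\pm1/2$. The expected total excess is $\Omega(\sqrt{mT})$. □

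**The Trade-off.** Theorem 3 shows that a policy with regret $R_0$ against rational buyers has regret at least of order
$$\min\Big\{T,\ R_0+T\sqrt{nC/R_0}\Big\}$$
at every budget $C$. Conversely, take a target $R_0\le T$ that is at least a sufficiently large multiple of $\sqrt{T\ln(K+T)}\,\ln T$. Theorem 2, with $\delta$ of order $R_0/(T\ln T)$, meets this target. It also attains the displayed curve for all $C$ simultaneously, within a factor $O(\sqrt{\ln T})$.

For one item, Theorem 3 applies to every policy with regret $\tilde O(\sqrt T)$ against rational buyers, including those of [3, 4]. Such a policy has regret $\tilde\Omega(T^{3/4})$ when $C=1$, and linear regret for some $C=\tilde O(\sqrt T)$. When $C=1$, no policy improves on the classical posted-price rate $T^{2/3}$.

**Item Pricing.** For many items, lotteries keep the exponent at $2/3$ with only polynomial dependence on $n$. Take any item pricing, multiply its prices by $1-T^{-1/2}$, and round them down to multiples of $1/T$. A rational choice from the rounded menu has loss at most $1/T$ in the discounted menu. By Lemma 1, at most $3T^{-1/2}$ of revenue is lost per buyer.

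There are at most $(T+2)^n$ rounded pricings. So for $T\ge2$, TM has regret
$$O\big(\sqrt{nT\ln T}+(nC)^{1/3}T^{2/3}\big)$$
against the best item pricing in hindsight. For $nC\le T$, Theorem 3 shows that the second term cannot be improved.

**The Setting of Dance and Zoeter.** In [1, Section 4], valuations come from a known set of $D$ points, and most buyers lose at most some small $\epsilon$. Take as experts an optimal menu for each of the at most $(T+1)^D$ possible count vectors. Suppose that $0<2n\epsilon<1$ and that $N$ buyers lose more than $\epsilon$. Theorem 1 with $s=\sqrt{2n\epsilon}$ gives regret at most
$$\sqrt{\tfrac12DT\ln(T+1)}+22\,T\sqrt{n\epsilon}+N$$
against the best of *all* menus in hindsight. For iid valuations, the expected revenue of this benchmark is at least what HM earns from truthful buyers, under any prior.

**Finite Menus.** By compactness, a TPE has a finite submenu that lowers every valuation's surplus by at most $\tau/4$. If the seller posts this submenu, the first bound of Theorem 1 still holds, with the threshold for a bad time halved.

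## 6 CONCLUSIONS

We introduced the tempered price experiment and used it to find the minimax regret of learning by lottery from buyers with a budget for deviations. The budget contributes $(nC)^{1/3}T^{2/3}$ to the regret. We also showed that fragility like that of the hopeful mechanism is shared by every policy that learns quickly from rational buyers, and we determined the resulting trade-off up to logarithms.

Our results concern revenue, and they treat forward-looking manipulation as a loss of surplus rather than ruling it out by incentive compatibility across time. We have not addressed computation or small menus. It remains open whether the logarithm in Theorem 2 is needed, and whether the term $T\sqrt{n\epsilon}$ is optimal for iid buyers who each lose at most $\epsilon$.
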